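# A Tight Bound on the Gain of Timestamp Routing over Join Trees for Multi-join Queries on Periodic Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stream engines often evaluate a sliding window join of $n$ streams with one binary join tree, and optimizers search for the cheapest such tree. We ask how much is lost by insisting on a single tree. We count matching work, place no limit on memory, and assume periodic arrivals with independently drawn tuples. We first prove that no plan made of per-stream pipelines and fully maintained caches is cheaper than the optimal tree, even if the caches overlap. We then allow a plan to choose a different tree for each result, using the timestamps of its tuples but not their values. If every window holds at least $v$ tuples, the largest factor by which such a plan can beat the optimal tree is $\Theta(\sqrt n+n/v)$. This holds for both nested loop and indexed joins. If all windows span the same length of time, a factor of $\Omega(\sqrt n/\log^{3/2}n)$ is still attainable.

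**Index Terms**—stream query, join tree, sliding windows, caching, tuple routing, lower bounds

## I. INTRODUCTION

A continuous join query reports every matching combination of tuples that are in their windows at the same time. One way to evaluate it is to fix a binary join tree and store the intermediate result at each node. Gomes and Choi [7] give a cost model for such trees over count-based windows, and a dynamic program, *OptDP*, that finds the cheapest one.

An engine has other options. It can give each stream its own join order, keep overlapping caches, switch between trees, or treat old and new tuples differently. It is argued informally in [7] that, when there are many streams, the best tree should win over the cached plans of [3]. This raises the question studied here: *how far from optimal is the optimal join tree?*

### A. Background and Motivation

Two examples show where a tree wastes work, and how a plan might avoid the waste.

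**Example 1** Consider a node that joins $k$ streams, each with a one-minute window. A stored tuple dies when any of its $k$ components expires. The node therefore performs $k$ insertions per minute for each tuple it holds.

Now cut time into half-minute panes, and consider the stored tuples whose components all come from the last completed pane. They are replaced only twice per minute, so they are $k/2$ times cheaper to maintain. However, they form only a $2^{-k}$ fraction of the node.

**Example 2** Suppose that $k$ quantities are each measured by several sensors, and that an expensive step of the query needs one reading of each quantity. A tree must commit to the sensors that feed this step. A more flexible plan can choose, for each result, sensors whose readings lie in the last completed pane. We show that $O(2^k)$ such choices cover most results when each quantity has about $k$ sensors. This suggests a saving of order $k$ with $n\approx k^2$ streams.

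In this paper, we show that this saving can be realized, and that it is the largest possible when windows are large. Under the assumptions of Section II, we prove the following.

1) Pipelines with fully maintained caches never beat the optimal tree (Theorem 3.1).
2) A plan that routes by timestamps beats it by a factor of at most $10\sqrt n+2n/v$, where $v$ is the smallest window size. This holds even if the plan knows future arrival times and delays its output (Theorem 4.1).
3) Both terms of this bound are attained up to constant factors, by plans that need no delay (Theorems 5.1 and 5.2).

### B. Previous work

Rete [6] stores all intermediate results of a tree, while TREAT [12] and MJoin [16] store none. Gator networks [8] and adaptive caching [3] lie between these extremes. Ross et al. [13] search over sets of auxiliary views. Dossinger and Michel [4] select stores and probe orders for distributed joins by integer programming.

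These works give methods for searching larger plan spaces. We know of no earlier tight bound on the advantage of such plans over the best tree. Some of them charge for storage or communication, or fill caches on demand by key value. Their findings therefore do not conflict with Theorem 3.1.

Eddies [2] route tuples individually, and plan migration [17] changes the tree at run time. Routing by *values* can improve worst-case update time by a power of the data size [1], [10]. We exclude it in order to isolate what the windows themselves offer.

Several ingredients come from elsewhere. Panes [11] and the predictable order of expiry [15] have been exploited for window aggregates. Assigning a tree to each potential result and counting projections is in the spirit of Rossman's pathset complexity [14]. Lemma 4.1 is a standard weak form of the Dvoretzky–Kiefer–Wolfowitz inequality [5].

## II. COST FUNCTION AND PROBLEM STATEMENT

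We are given streams $R_1,\dots,R_n$, which we identify with the indices in $[n]$. Stream $i$ has arrival rate $a(i)>0$ and window size $w(i)$. Its tuples arrive at the times $\phi_i+m/a(i)$, $m\in\mathbb Z$, and no two arrivals coincide. A tuple is *alive* while it is among the last $w(i)$ of its stream. The *turnover* of stream $i$ is $\rho(i)=a(i)/w(i)$, so its tuples live for time $1/\rho(i)$. For $S\subseteq[n]$ let

$$\rho(S)=\sum_{i\in S}\rho(i),\qquad W(S)=\prod_{i\in S}w(i).$$

A *combination* on $S$ consists of one tuple from each stream of $S$, all alive at some common instant. It is *born* when its last tuple arrives. At every instant, $W(S)$ combinations on $S$ are alive. Arrivals of stream $i\in S$ create $\rho(i)W(S)$ of them per unit time. We write $z_S$ for the restriction of a combination $z$ to $S$.

Tuples are drawn independently, each stream having an arbitrary fixed distribution. Let $w(S)$ be the expected size of the join of the windows in $S$. A *join node* $s$ is a pair of disjoint nonempty sets $l,r$, and $S=l\cup r$ denotes its stream set. Its *price* is

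$$c(s)=w(l)w(r)\ \text{ (nested loop join)},\qquad c(s)=w(S)\ \text{ (indexed join)}.$$

The first price counts comparisons and the second counts matches. Sections III and IV hold for arbitrary nonnegative prices. The expected work of node $s$ on one combination is $c(s)/W(S)$. Hence a join tree $T$ has the unit-time cost

$$\mathrm{cost}(T)=\sum_{s\in T}c(s)\rho(S). \tag{1}$$

For nested loop joins, this is the insertion cost of [7] with unit comparison time. Let $\mathrm{opt}$ be the minimum of (1) over all trees.

As in [7], we ignore the cost of accessing and storing a tuple. We also omit deletions. If deleting intermediate tuples costs no more than producing them, this changes each ratio below by a factor of at most two. Deletion by scanning a stored result, which [7] also models, is not covered.

**Definition 2.1:** A *cache plan* has a family $\mathcal V$ of maintained stream sets, which includes $[n]$ and all singletons. For each $V\in\mathcal V$ with $|V|\ge2$ and each $i\in V$, it has a *pipeline*. This is an ordered partition $V_1,\dots,V_m$ of $V\setminus\{i\}$ into members of $\mathcal V$. A new tuple of stream $i$ passes through the nodes

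$$(\{i\}\cup V_1\cup\dots\cup V_{h-1},\ V_h),\qquad 1\le h\le m.$$

Let $\mathcal N_i$ be the set of nodes that occur in pipelines of stream $i$. Shared steps are charged once, so the cost of the plan is

$$\sum_{i=1}^n\rho(i)\sum_{s\in\mathcal N_i}c(s). \tag{2}$$

MJoin is the case with no other maintained sets. A join tree is the case in which $\mathcal N_i$ consists of the ancestors of leaf $i$, and then (2) equals (1).

**Definition 2.2:** A *routed plan* $P$ assigns a join tree $T(z)$ to every combination $z$ on $[n]$, independently of attribute values. It *executes* node $s$ on a combination $x$ if $s\in T(z)$ for some $z$ with $z_S=x$. Let $\mathrm{work}(t)$ be the sum of $c(s)/W(S)$ over the executed pairs $(s,x)$ with $x$ born in $[0,t]$. Then

$$\mathrm{cost}(P)=\limsup_{t\to\infty}\ \mathrm{work}(t)/t.$$

Here $T(z)$ is the way $z$ is assembled if it matches. Each executed pair is charged once, however many results use it and whenever the work is done. The definition thus covers caching, migration, batching, and lazy or partial maintenance, provided that they do not depend on values.

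**Join Tree Gap Problem:** The *gain* of a plan is $\mathrm{opt}$ divided by the cost of the plan. Determine $G(n,v)$, the supremum of the gain of routed plans over all instances with $n$ streams, all windows of size at least $v$, and $\mathrm{opt}>0$.

## III. OPTIMALITY RESULT FOR CACHE PLANS

**Theorem 3.1:** Every cache plan costs at least $\mathrm{opt}$.

*Proof:* Give each stream $i$ an independent exponential clock of rate $\rho(i)$. We define a random tree $T_V$ for each $V\in\mathcal V$ by induction on $|V|$. A singleton is a leaf. Otherwise, let $i$ have the smallest clock in $V$. Take the nodes of the pipeline for $V$ and $i$, and attach the trees $T_{V_1},\dots,T_{V_m}$ to them.

Consider a node $s$ of $T_{[n]}$. It belongs to $\mathcal N_i$ for some $i\in S$ whose clock is the smallest in a superset of $S$, and hence in $S$. Stream $i$ has the smallest clock in $S$ with probability $\rho(i)/\rho(S)$. Therefore

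$$\Pr[s\in T_{[n]}]\le\sum_{i:\ s\in\mathcal N_i}\frac{\rho(i)}{\rho(S)}.$$

Multiply by $c(s)\rho(S)$ and sum over $s$. The expected cost of $T_{[n]}$ is at most (2), so some tree costs at most (2). ∎

Consequently, the $O(3^n)$-step recurrence of *OptDP*, applied to (1), finds an optimal cache plan.

## IV. UPPER BOUND FOR ROUTED PLANS

Throughout this section, let $\delta=\sum_i1/w(i)$. A routed plan saves work by using combinations that remain useful for a long time. We show that a combination on $S$ is of little use to typical results once its age exceeds a constant times $(\sqrt n+\delta)/\rho(S)$.

Fix a time $\tau$, and let $z$ be a uniformly random combination on $[n]$ that is alive at $\tau$. The arrival times $t_1,\dots,t_n$ of its components are independent. Let

$$C(b)=|\{i:t_i>b\}|,\qquad \mu(b)=\mathbb E\,C(b).$$

We call $z$ *typical* if $C(b)\ge\mu(b)-4\sqrt n$ for every $b$.

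**Lemma 4.1:** The combination $z$ is typical with probability at least $1/2$.

*Proof:* Let $D=\sup_b(\mu(b)-C(b))$, which is nonnegative. Take independent copies $t_i'$ of the $t_i$, and independent uniform signs $\varepsilon_i$. By Jensen's inequality and symmetry,

$$\mathbb E D\le\mathbb E\sup_b\sum_i\varepsilon_i\big(\mathbf 1[t_i'>b]-\mathbf 1[t_i>b]\big)\le2\,\mathbb E\sup_b\sum_i\varepsilon_i\mathbf 1[t_i>b].$$

Condition on the $t_i$ and sort them in decreasing order. The last supremum is at most the maximum of an $n$-step simple random walk started at zero. By the reflection principle, this maximum has expectation at most $\mathbb E|\sum_i\varepsilon_i|\le\sqrt n$. Thus $\mathbb ED\le2\sqrt n$, and Markov's inequality gives the claim. ∎

**Lemma 4.2:** Let $x$ be a combination on $S$ that is born at time $b$ and alive at $\tau$. Then

$$\Pr[z\text{ is typical}\mid z_S=x]\le g\big(\rho(S)(\tau-b)\big),$$

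where $g(y)=\exp\!\big(-\tfrac2n\max\{0,\ y-\delta-4\sqrt n\}^2\big)$.

*Proof:* For $i\in S$, at least $a(i)(\tau-b)-1$ tuples of stream $i$ arrive in $(b,\tau]$. All of them are alive at $\tau$, because the older tuple $x_i$ is. Hence the streams of $S$ contribute at least $\rho(S)(\tau-b)-\delta$ to $\mu(b)$.

Given $z_S=x$, these streams contribute nothing to $C(b)$, and the other components keep their distribution. For $z$ to be typical, a sum of at most $n$ independent indicators must therefore exceed its mean by at least $\rho(S)(\tau-b)-\delta-4\sqrt n$. By Hoeffding's inequality [9], such a sum exceeds its mean by $y\ge0$ or more with probability at most $e^{-2y^2/n}$. ∎

**Theorem 4.1:** Every routed plan $P$ satisfies

$$\mathrm{opt}\le(10\sqrt n+2\delta)\,\mathrm{cost}(P).$$

*Proof:* Every $T(z)$ is a join tree, so $\sum_{s\in T(z)}c(s)\rho(S)\ge\mathrm{opt}$. Multiply this by the indicator that $z$ is typical, and take expectations. If $s\in T(z)$, then $s$ is executed on $z_S$. Each alive combination on $S$ equals $z_S$ with probability $1/W(S)$. Writing $b(x)$ for the birth time of $x$, Lemmas 4.1 and 4.2 give

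$$\frac{\mathrm{opt}}2\le\sum_{\substack{(s,x)\text{ executed}\\ x\text{ alive at }\tau}}\frac{c(s)}{W(S)}\ \rho(S)\,g\big(\rho(S)(\tau-b(x))\big). \tag{3}$$

Let $L=\max_i1/\rho(i)$, and integrate (3) over $\tau\in[L,t]$. Only combinations born in $[0,t]$ appear. For each of them,

$$\int_{b(x)}^\infty\rho(S)\,g\big(\rho(S)(\tau-b(x))\big)\,d\tau=\delta+4\sqrt n+\sqrt{\pi n/8}\le\delta+5\sqrt n.$$

Hence $(t-L)\,\mathrm{opt}/2\le(\delta+5\sqrt n)\,\mathrm{work}(t)$. Divide by $t$ and let $t\to\infty$. ∎

## V. ALGORITHMS FOR GENERATING ROUTED PLANS

We now give instances and plans that match Theorem 4.1. All results in this section hold for both nested loop and indexed joins. Each plan determines $T(z)$ from the timestamps of $z$ at the moment $z$ is born.

### A. The query

The query has two large streams $A$ and $B$, each with turnover at least 1. The other $n-2$ streams are *sensors*, which are divided into $K$ groups. For integers $v\ge1$, $d\ge2$ and $\Lambda\ge1$, put $H=\Lambda^2d^K$. Each sensor has window size $v$, while $A$ and $B$ have window size $vH$.

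The query is the natural join on the following attributes. Each is drawn independently and uniformly from its range.

- Every stream has $Z\in[v]$.
- Streams $A$ and $B$ have $Y\in[\Lambda H]$.
- Stream $A$ has $X_0\in[\Lambda]$ and $X_1,\dots,X_K\in[d]$.
- A sensor of group $h$ has $X_0=X_h=1$.

For a set $U$ of sensors, let $p(U)$ be the number of groups it meets. For nonempty $U$, multiplying window sizes by match probabilities gives

$$w(U)=v,\qquad w(U\cup\{A\})=v\Lambda d^{K-p(U)},\qquad w(U\cup\{B\})=vH,$$

$$w(U\cup\{A,B\})=vd^{K-p(U)},\qquad w(\{A,B\})=v\Lambda d^K.$$

Set $u=v\Lambda d^K$ for indexed joins, and $u=v^2H\Lambda d^K$ for nested loop joins. For nonempty $U$, let $T_U$ be the left-deep tree that joins the sensors of $U$, then $A$, then $B$, and then the remaining sensors. Sensors are taken in a fixed order.

**Lemma 5.1:**

(a) If $\rho(U)\ge d^{p(U)}$ for every nonempty set $U$ of sensors, then $\mathrm{opt}\ge u$.

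(b) The tree $T_U$ has a *heavy* node of price $ud^{-p(U)}$. Its stream set is $U\cup\{A\}$ for indexed joins and $U\cup\{A,B\}$ for nested loop joins. The other nodes, called *light*, have price at most $u/\Lambda$.

*Proof:* (a) In any tree, consider the node $s=(l,r)$ with $A\in l$ and $B\in r$. Let $U=l\setminus\{A\}$. Whether or not $U$ is empty,

$$w(l)\ge v\Lambda d^{K-p(U)},\qquad \rho(l)\ge d^{p(U)},\qquad w(r)=vH.$$

For nested loop joins, $s$ therefore costs at least $u$.

For indexed joins, there are three cases. If $l\ne\{A\}$, the node producing $l$ costs at least $u$. If $r\ne\{B\}$, the node producing $r$ costs at least $vH\ge u$. Otherwise $s$ costs at least $w(\{A,B\})=u$.

(b) The heavy node is the one that adds $A$ for indexed joins, and the one that adds $B$ for nested loop joins. Its price follows from the sizes above. Every other node has price at most $vd^K$ in the first case, and at most $v^2H$ in the second. ∎

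The turnovers chosen below do not depend on $\Lambda$, and we always take $\Lambda\ge n3^n\rho([n])$. There are fewer than $3^n$ join nodes. Hence *all light nodes together cost at most $u/n$*, even if they are executed on every combination. The next lemma bounds the heavy nodes.

**Lemma 5.2:** Let the stream set of node $s$ be the disjoint union of nonempty sets $U$ and $O$, and cut time into cells of length $1/\gamma$. Suppose that each cell has a list of at most $\eta W(U)$ combinations on $U$, and a list of at most $fW(O)$ combinations on $O$. Suppose also that, whenever $z$ is born in the cell and $s\in T(z)$,

(i) $z_U$ is on the first list, and

(ii) $z_O$ is on the second list or is born in the cell.

Then $s$ contributes at most $c(s)\,\eta\,(\gamma f+\rho(O))$ to the cost of the plan.

*Proof:* An executed combination born in $[0,t]$ is the restriction of some $z$ that is born in $[0,t+L]$ and has $s\in T(z)$. This interval meets $\gamma t+o(t)$ cells, in which $\rho(O)W(O)t+o(t)$ combinations on $O$ are born. So at most

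$$\eta W(U)W(O)(\gamma f+\rho(O))\,t+o(t)$$

combinations are executed. Each is charged $c(s)/(W(U)W(O))$. ∎

A *transversal* of a collection of groups contains one sensor from each of them.

**Lemma 5.3:** Consider $k$ groups of $9k$ sensors, where each sensor is independently *good* with probability $1/2$. There is a family $F$ of at most $8\cdot2^k$ transversals such that, with probability at least $3/4$, some member of $F$ is entirely good.

*Proof:* Let $n_h$ be the number of good sensors in group $h$. The fraction of transversals that are entirely good is $q=\prod_h n_h/(9k)$. We have

$$\mathbb Eq=2^{-k},\qquad \mathbb Eq^2=4^{-k}\Big(1+\frac1{9k}\Big)^k\le\frac98\,4^{-k}.$$

Draw $m=8\cdot2^k$ transversals independently and uniformly, and let $M$ count those that are entirely good. Then $\mathbb EM=8$ and

$$\mathrm{Var}\,M\le m\,\mathbb Eq+m^2\,\mathrm{Var}\,q\le16.$$

Chebyshev's inequality gives $\Pr[M=0]\le1/4$. Some fixed outcome of the draws does at least as well. ∎

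We will also use the inequality

$$h\,2^{k-h}\ge h(1+k-h)\ge k\qquad\text{for integers }1\le h\le k. \tag{4}$$

### B. The PaneRoute algorithm

Lemma 5.3 may leave a quarter of the results uncovered, and these must also be produced cheaply. We use a sequence of sensor pools with increasing turnover. A heavy node for one pool includes all earlier pools, so it need only be executed where they have failed. The earlier pools are slow, so including them barely shortens the life of its tuples.

Let $n\ge48$, and let $v$ be even. Let $J$ be the largest integer with $12\cdot4^{J-1}\le n$. Put

$$k_j=2^{J-j},\qquad K_j=k_1+\dots+k_j,\qquad k=k_1>\sqrt{n/48}.$$

For $j<J$, *pool* $j$ consists of $k_j$ groups of $9k_j$ sensors, and has a family $F_j$ from Lemma 5.3. Pool $J$ is one group with a single sensor. Together with $A$ and $B$, this makes $12k^2-9$ streams. The remaining streams are added to the first group of pool 1, and belong to no member of $F_1$.

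Let $d$ be a power of two with $d\ge n4^J$. Streams $A$ and $B$ have turnover $\rho_0=1$, and the sensors of pool $j$ have turnover

$$\rho_j=d^{K_j}/k_j.$$

These are powers of two, and $\rho_j\ge d\rho_{j-1}$. The phases $\phi_i$ may be chosen in any way that avoids simultaneous arrivals.

The *panes* of pool $j$ are the intervals $[m/(2\rho_j),(m+1)/(2\rho_j))$, $m\in\mathbb Z$. Each contains $v/2$ arrivals of every sensor in the pool. A tuple is *good* at time $\tau$ if it arrived in the pane before the one containing $\tau$. Good tuples are alive, so exactly half of each sensor window is good. Figure 1 gives the plan.

```
PaneRoute(z):
    tau = birth time of z;  Q = empty set;
    for (j = 1; j < J; j++)
        if (some U in F_j has only good tuples in z at time tau)
            return the tree T_(Q + U) for the first such U;
        Q = Q + pool j;
    return the tree T_(Q + pool J);
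```

Fig. 1. Pseudo code for PaneRoute

**Theorem 5.1:** For every $n\ge48$ and every even $v$, *PaneRoute* has gain at least $\sqrt n/340$ on the instance above.

*Proof:* We first bound $\mathrm{opt}$. Let $U$ be a nonempty set of sensors. Let $j$ be the last pool it meets, and suppose it meets $h$ groups of that pool. By (4),

$$\rho(U)\ge\frac{h\,d^{K_j}}{k_j}\ge d^{K_{j-1}+h}\ge d^{p(U)},$$

where $K_0=0$. Lemma 5.1(a) gives $\mathrm{opt}\ge u$.

Next, fix a pool $j$, and let $Q$ be the union of the earlier pools. Let $U\in F_j$, or let $U$ be the single sensor of pool $J$ if $j=J$. The heavy node of $T_{Q\cup U}$ has price $ud^{-K_j}$. Its stream set is $U\cup O$, where $O$ is $Q\cup\{A\}$ or $Q\cup\{A,B\}$. Note that

$$\rho(O)\le n\rho_{j-1}\le4^{-J}\rho_j.$$

We apply Lemma 5.2 with the panes of pool $j$ as cells, so $\gamma=2\rho_j$.

*The list on $U$.* If $j<J$, every tuple of $z_U$ is good, so we may take $\eta=2^{-k_j}$. If $j=J$, at most $3v/2$ tuples of the single sensor are alive during a cell, so we may take $\eta=3/2$. In both cases, the values of $\eta$ sum to at most 8 over the choices of $U$.

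*The list on $O$.* A cell lies within one pane of each earlier pool, so the good tuples of those pools do not change during it. If $z_O$ was born before the cell, then it is alive at the start of the cell, and every earlier pool fails on it. In a uniformly random combination alive at that instant, the sensors are independently good with probability $1/2$. By Lemma 5.3 and the independence of the pools, we may take $f=4^{-(j-1)}$.

The heavy nodes for pool $j$ therefore cost at most

$$ud^{-K_j}\cdot8\cdot\big(2\cdot4^{-(j-1)}+4^{-J}\big)\rho_j\le\frac{24u}{4^{j-1}k_j}=\frac{24u}{2^{j-1}k}.$$

Summing over $j$ and adding the light nodes gives a cost of at most $48u/k+u/n\le49u/k$. The gain is at least $k/49\ge\sqrt n/340$. ∎

### C. The Alternate algorithm

With small windows, a plan can also gain by following the arrival schedule. Let $n\ge4$, $k=\lfloor n/2\rfloor-1$ and $d=2$. There are $k$ groups, each with one *early* and one *late* sensor. If $n$ is odd, the first group also has a spare sensor. All sensors have turnover $\rho=2^k/k\ge2$, while $A$ and $B$ have turnover 1.

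Each sensor delivers one tuple per period of length $1/(v\rho)$. We choose the phases so that early sensors deliver in the first half of the period and late sensors in the second. *Alternate* sends a combination born in a first half to $T_U$, where $U$ is the set of late sensors. For a second half it uses the set of early sensors.

**Theorem 5.2:** For all $n\ge4$ and $v\ge1$, *Alternate* has gain at least $n/(35v)$ on this instance.

*Proof:* By (4) and Lemma 5.1(a), $\mathrm{opt}\ge u$. Apply Lemma 5.2 to each of the two heavy nodes, with half-periods as cells and $O\subseteq\{A,B\}$. No tuple of $U$ arrives in a cell that uses $T_U$. Hence we may take $\eta=f=1$ and $\gamma=2v\rho$, and we have $\rho(O)\le\rho$. The cost is at most

$$2u2^{-k}(2v\rho+\rho)+u/n\le7vu/k.$$

The claim follows because $k\ge n/5$. ∎

We can now solve the problem posed in Section II.

**Theorem 5.3:** For nested loop joins and for indexed joins,

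$$G(n,v)=\Theta(\sqrt n+n/v),$$

with absolute constants, for all $n\ge2$ and $v\ge1$.

*Proof:* The upper bound is Theorem 4.1, since $\delta\le n/v$. For $n\ge48$, the lower bound follows from Theorem 5.1 with window size $2v$, together with Theorem 5.2. For smaller $n$ it follows from $G(n,v)\ge1$. ∎

### D. Windows of equal duration

Theorem 5.1 uses very different turnovers, which count-based windows permit. Most of the gain survives when all windows span the same length of time.

**Theorem 5.4:** For all sufficiently large $n$ and every even $v$, there is an instance with equal turnovers and windows of size at least $v$ on which a routed plan has gain $\Omega(\sqrt n/\log^{3/2}n)$.

*Proof:* Let

$$J=1+\lceil\log_4(n+2)\rceil,\qquad k=\Big\lfloor\sqrt{(n-2)/(9J)}\Big\rfloor,\qquad d=2.$$

Every stream has turnover $\rho=2^k/k$. There are $k$ groups. We form $J$ disjoint *blocks*, each with $9k$ sensors from every group, and put any spare sensors in the first group. By (4) and Lemma 5.1(a), $\mathrm{opt}\ge u$.

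Give each block a family from Lemma 5.3, and define good tuples using panes of length $1/(2\rho)$. If some member of these families is entirely good in $z$ at its birth, route $z$ to $T_U$ for the first such member $U$. Otherwise route it to the *fallback* tree, for which $U$ is the set of all sensors.

For the transversals, apply Lemma 5.2 with $\eta=2^{-k}$, $f=1$, $\gamma=2\rho$ and $\rho(O)\le2\rho$. Their heavy nodes cost at most $32Ju/k$ in total.

The heavy node of the fallback tree includes every sensor. It is executed on $x$ only if all blocks fail on $x$, either at its birth or at the start of a later pane during its life. Among the combinations born at a given arrival, the tuples of at least $J-1$ blocks are uniform and independent. So at most a $4^{1-J}$ fraction of them fail. The same bound holds for the combinations alive at the start of a pane. This node therefore costs at most

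$$u2^{-k}(n\rho+2\rho)\,4^{1-J}\le u/k.$$

With the light nodes, the total is at most $(32J+2)u/k$, which gives the claim. ∎

## VI. FUTURE WORK AND CONCLUSION

We have compared the optimal join tree with more general plans, counting matching work on periodic streams. Fully maintained caches give no advantage. Routing by timestamps gives a worst-case advantage of $\Theta(\sqrt n+n/v)$, so the gap persists for arbitrarily large windows even when stream conditions never change.

These are worst-case results, and we have run no experiments. *PaneRoute* uses exponentially many trees, two of its streams have very large windows, and its constants make the bound meaningful only for large $n$. It remains to be seen how much can be gained with polynomially many trees, or on the single-attribute queries tested in [7]. For large windows of equal duration, a factor of $\log^{3/2}n$ separates our upper and lower bounds.

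## REFERENCES

[1] M. Abo-Khamis, E. Chmielewski, A. Draghici, A. Kara, and D. Olteanu, "Maintaining queries under updates using heavy-light partitioning of the input relations," arXiv:2605.08397, 2026.

[2] R. Avnur and J. Hellerstein, "Eddies: Continuously adaptive query processing," in *Proc. of SIGMOD*, 2000.

[3] S. Babu, K. Munagala, J. Widom, and R. Motwani, "Adaptive caching for continuous queries," in *Proc. of ICDE*, 2005.

[4] M. Dossinger and S. Michel, "Optimizing multiple multi-way stream joins," arXiv:2104.07742, 2021.

[5] A. Dvoretzky, J. Kiefer, and J. Wolfowitz, "Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator," *Ann. Math. Statist.*, vol. 27, 1956.

[6] C. L. Forgy, "Rete: A fast algorithm for the many pattern/many object pattern match problem," *Artificial Intelligence*, vol. 19, 1982.

[7] J. Gomes and H.-A. Choi, "Adaptive optimization of join trees for multi-join queries over sensor streams," *Information Fusion*, vol. 9, 2008.

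[8] E. Hanson, S. Bodagala, and U. Chadaga, "Trigger condition testing and view maintenance using optimized discrimination networks," *IEEE Trans. Knowl. Data Eng.*, vol. 14, 2002.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[10] A. Kara, H. Ngo, M. Nikolic, D. Olteanu, and H. Zhang, "Counting triangles under updates in worst-case optimal time," in *Proc. of ICDT*, 2019.

[11] J. Li, D. Maier, K. Tufte, V. Papadimos, and P. Tucker, "No pane, no gain: Efficient evaluation of sliding-window aggregates over data streams," *SIGMOD Record*, vol. 34, 2005.

[12] D. P. Miranker, "TREAT: A better match algorithm for AI production systems," in *Proc. of AAAI*, 1987.

[13] K. Ross, D. Srivastava, and S. Sudarshan, "Materialized view maintenance and integrity constraint checking: Trading space for time," in *Proc. of SIGMOD*, 1996.

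[14] B. Rossman, "Formulas vs. circuits for small distance connectivity," in *Proc. of STOC*, 2014.

[15] K. Tangwongsan, M. Hirzel, and S. Schneider, "Low-latency sliding-window aggregation in worst-case constant time," in *Proc. of DEBS*, 2017.

[16] S. Viglas, J. Naughton, and J. Burger, "Maximizing the output rate of multi-way join queries over streaming information sources," in *Proc. of VLDB*, 2003.

[17] Y. Zhu, E. Rundensteiner, and G. Heineman, "Dynamic plan migration for continuous queries over data streams," in *Proc. of SIGMOD*, 2004.
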